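\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Short Proof of the Equilibrium Theorem for
Multi-Period-Multi-Company Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Alshehri, Liu, Chen, and
Ba\c{s}ar that their demand response game has a unique Stackelberg
equilibrium, given in closed form. One identity shows that, relative to the
closed-form prices, the largest price cut overloads its seller and the
largest price increase leaves power unsold. Existence and uniqueness follow
in a few lines, without multipliers, matrix inversion, or a fixed-point
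theorem. The setting is that of the original theorem, with its implicit
conditions spelled out: there are at least two companies, the closed-form
prices lie in the allowed range, and the closed-form demands are feasible on
that range. None of these conditions can simply be deleted. In separate
extensions, we show that nonnegativity of the closed-form demands is needed
only at the equilibrium prices, and we find the equilibrium prices when
price floors bind.
\end{abstract}

\section{Introduction}

Demand response programs use prices to steer electricity consumption toward
the times and suppliers for which power is available. When several companies
serve the same consumers, each price affects all demands. A basic question
is then whether competition singles out one set of prices.

Maharjan \emph{et al.} \cite{maharjan} studied this question through a
single-period Stackelberg game. Alshehri, Liu, Chen, and Ba\c{s}ar
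\cite{conf,source} extended the game to several periods. Their main result
\cite[Theorem 2]{source} states that the equilibrium exists, is unique, and
has a closed form. Its proof has four parts. The demands come from the KKT
conditions. The market-clearing prices come from inverting a matrix with the
Sherman--Morrison formula. An existence theorem for concave games
\cite{basar} is invoked. Finally, deviations are tested one price at a time.
That proof does not exclude equilibria at which some power remains unsold.

Here we replace the first part by the inequality of arithmetic and geometric
means, and base the other three on one identity, (\ref{key}) below. It shows
that a company cannot undercut the closed-form prices without exceeding its
capacity, and that above those prices some company has room to cut. Since
revenue decreases in a company's own prices, the theorem follows. The
argument covers simultaneous changes in all periods, and it rules out
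equilibria with unsold power. It needs two or more companies, closed-form
prices in the allowed range, and feasible closed-form demands.
Remarks~\ref{r1}--\ref{r3} show that the original statement can fail
without each of these.

The model, the closed forms, and the affine expression for revenue are due
to \cite{conf,source}; we verify everything that we use. Examining the good
whose price has moved the most is a classical device from the uniqueness
theory of competitive equilibrium under gross substitutes \cite{abh},
\cite[Sec.~17.F]{mwg}. General results on the monotonicity of inverse demand
appear in \cite{bgh,gsv}. It is also known that market-clearing prices form
a Nash equilibrium among sellers when buyers have linear utilities; see the
sketch in \cite[App.~F]{cgss}. Our contribution is to observe that the
classical device, applied to price differences, settles this game directly.
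No result from these works is needed.

Sections~\ref{prelim} and~\ref{model} fix the solution concept and the
model. Section~\ref{main} states the theorem and its two lemmas.
Section~\ref{gen} gives two extensions, on which the main proof does not
depend, and Section~\ref{concl} concludes. Proofs are collected in the
Appendix, where Parts A--C form the entire proof of the main theorem.

\section{Preliminaries from Game Theory}\label{prelim}

In a Stackelberg game, the leaders announce their actions and the followers
then respond. In our case each follower solves a separate optimization
problem. Each leader has constraints that may involve the actions of the
other leaders. Given those actions, an action of the leader is
\emph{admissible} if it satisfies that leader's own constraints.

\begin{definition}
Fix a response rule for the followers. A profile of leaders' actions is a
\emph{Nash equilibrium} if each leader's action is admissible and maximizes
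its payoff among its admissible actions. If the rule is the followers'
optimal response, the profile and the responses to it form a
\emph{Stackelberg equilibrium}.
\end{definition}

Strategies are pure and open-loop: the actions for all periods are announced
at once.

\section{Formulation of a Mathematical Model}\label{model}

The game of \cite{source} has $K$ companies (the leaders), $N$ consumers
(the followers), and $T$ periods. We call a company--period pair $i=(k,t)$
an \emph{offer}. There are $M=KT$ offers, and $\cI_k$ is the set of the $T$
offers of company $k$. Offer $i$ has a capacity $G_i>0$ and a price $p_i$ in
an interval $\cL_i\subseteq(0,\infty)$. Put $\cL=\prod_i\cL_i$. The
intervals are compact in \cite{source}, but the main proof does not need
this. For $x\in\mathbb{R}^M$, write $\bar x=\frac1M\sum_i x_i$. Inequalities
between vectors are componentwise.

\subsection{Consumer-Side}

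Consumer $n$ has a budget $B_n\ge0$, an energy need $E_n^{\min}\ge0$, and
parameters $\gamma_n>0$ and $\zeta_n\ge1$. At prices $p$, she solves
\begin{equation}\label{consumer}
\begin{aligned}
\underset{d\ge0}{\text{maximize}}\quad
 &u_n(d)=\gamma_n\sum_i\ln(\zeta_n+d_i)\\
\text{subject to}\quad
 &p\cdot d\le B_n,\qquad \sum_i d_i\ge E_n^{\min}.
\end{aligned}
\end{equation}
Let $Z=\sum_n\zeta_n$ and $B=\sum_nB_n$, and suppose that $B>0$.

\subsection{Company-Side}

Let $D_i(p)$ be the total demand for offer $i$. In the
\emph{price-selection game}, company $k$ chooses $p_i\in\cL_i$ for
$i\in\cI_k$ so as to
\begin{equation}\label{company}
\begin{aligned}
\text{maximize}\quad&\pi_k(p)=\sum_{i\in\cI_k}p_iD_i(p)\\
\text{subject to}\quad&D_i(p)\le G_i,\qquad\forall\, i\in\cI_k.
\end{aligned}
\end{equation}

\section{Demand Selection and Revenue Maximization (Stackelberg Game)}
\label{main}

\subsection{Consumer-Side Analysis}

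The closed-form demands $d_n^*(p)$ of \cite{source}, written as
expenditures, are
\begin{equation}\label{demand}
p_i\,d^*_{n,i}(p)=\frac{B_n}{M}+\zeta_n(\bar p-p_i).
\end{equation}
Summing over $i$ shows that $d_n^*(p)$ costs exactly $B_n$.

\begin{lemma}\label{amgm}
Let $p>0$. If $d_n^*(p)$ is feasible for (\ref{consumer}), then it is the
unique solution of (\ref{consumer}).
\end{lemma}

In setting up its theorem, \cite{source} takes the optimal response to every
$p\in\cL$ to be (\ref{demand}). By Lemma~\ref{amgm}, this is equivalent to
the following two conditions.

\begin{assumption}\label{energy}
For all $n$ and $p\in\cL$, we have $\sum_i d^*_{n,i}(p)\ge E_n^{\min}$.
\end{assumption}

\begin{assumption}\label{sign}
For all $n$ and $p\in\cL$, we have $d_n^*(p)\ge0$.
\end{assumption}

Assumption~\ref{energy}, solved for $B_n$, is the budget condition of
\cite[Assumption 1]{source}. Assumption~\ref{sign} is part of the budget
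condition in \cite[Theorem 1]{conf}, and is treated as automatic in
\cite{source}.

\subsection{Company-Side Analysis}

From now on, $D_i=\sum_n d^*_{n,i}$, so that
\begin{equation}\label{total}
p_iD_i(p)=\frac BM+Z(\bar p-p_i).
\end{equation}
Define the positive prices
\begin{equation}\label{price}
p_i^*=\frac{c}{G_i+Z},\qquad
c=B\Big(\sum_j\frac{G_j}{G_j+Z}\Big)^{-1}.
\end{equation}
These are the prices of \cite{source}, since the sum in (\ref{price}) equals
$KT-\sum_jZ/(G_j+Z)$.

\begin{lemma}\label{extreme}
We have $D(p^*)=G$. Moreover, for $p>0$ and $x=p-p^*$:
\begin{itemize}
\item[(a)] if $x_i=\min_jx_j<0$, then $D_i(p)>G_i$;
\item[(b)] if $x_i=\max_jx_j>0$, then $D_i(p)<G_i$.
\end{itemize}
\end{lemma}

The two lemmas yield the main theorem of \cite{source}.

\begin{theorem}[Existence and Uniqueness]\label{thm}
Let $K\ge2$ and $p^*\in\cL$.
\begin{itemize}
\item[(i)] The price-selection game with demands (\ref{demand}) has exactly
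one Nash equilibrium, namely $p^*$.
\item[(ii)] Under Assumptions~\ref{energy}--\ref{sign}, there is exactly one
Stackelberg equilibrium, namely $(p^*,d^*(p^*))$.
\end{itemize}
\end{theorem}

The statement in \cite{source} lists only Assumption~\ref{energy}. The next
three remarks explain why we have written out the other conditions.

\begin{remark}\label{r1}
If $K=1$, then (\ref{total}) gives $\pi_1\equiv B$. Every admissible price
vector, including $p^*$, is then an equilibrium. Existence survives, but
uniqueness does not. For example, take $T=N=B_1=G_1=\zeta_1=1$ and
$E_1^{\min}=0$. Every price in $\cL=[1,2]$ is an equilibrium.\hfill$\Box$
\end{remark}

\begin{remark}\label{r2}
If $p^*\notin\cL$, then $p^*$ is not a strategy profile. Truncating it to
$\cL$, as suggested in \cite{source}, need not give an equilibrium. Raising
one price to its floor raises $\bar p$, and by (\ref{total}) this overloads
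every other offer. Theorem~\ref{floors} gives the correct
prices.\hfill$\Box$
\end{remark}

\begin{remark}\label{r3}
Assumption~\ref{energy} does not make (\ref{demand}) nonnegative, even at
$p^*$. Take $K=N=2$, $T=1$, $\zeta_n=1$, $E_n^{\min}=0$, $G=(2,1)$, and
$(B_1,B_2)=(1/2,19/2)$. Assumption~\ref{energy} holds because
$\bar p\sum_i1/p_i\ge M$. However, $p^*=(3,4)$ and
$d^*_{1,2}(p^*)=-1/16$.\hfill$\Box$
\end{remark}

\section{Generalizations}\label{gen}

The two results of this section concern cases in which one of the closed
forms ceases to apply.

\subsection{Consumer-Side}

Without Assumption~\ref{sign}, a deviating company may price some consumers
out of an offer, and their responses are no longer given by (\ref{demand}).
The equilibrium is unaffected, provided that (\ref{demand}) is nonnegative
at $p^*$.

\begin{theorem}\label{corners}
Let $K\ge2$ and let Assumption~\ref{energy} hold. Suppose that $p^*\in\cL$
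and $d_n^*(p^*)\ge0$ for all $n$. Then (\ref{consumer}) has a unique
solution for every $n$ and $p\in\cL$, and $(p^*,d^*(p^*))$ is the unique
Stackelberg equilibrium.
\end{theorem}

Both conditions on $p^*$ are necessary for $(p^*,d^*(p^*))$ to be a profile
of strategies. Thus, for $K\ge2$ and under Assumption~\ref{energy}, the
conclusion of \cite[Theorem 2]{source} holds exactly when they are
satisfied.

\subsection{Company-Side}

The proof of Theorem~\ref{thm} also handles binding price floors.

\begin{theorem}\label{floors}
Let $K\ge2$ and $\cL_i=[p_i^{\min},p_i^{\max}]$, and suppose that
$D(p)\le G$ for some $p\in\cL$. Then the price-selection game with demands
(\ref{demand}) has the unique Nash equilibrium
\[
p_i^\circ=\max\Big\{p_i^{\min},\ \frac{a}{G_i+Z}\Big\},
\]
where $a$ is the unique positive solution of $a=B/M+Z\bar p^\circ$.
\end{theorem}

If no $p\in\cL$ satisfies $D(p)\le G$, then by definition there is no
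equilibrium.

\section{Conclusion and Research Directions}\label{concl}

In the setting of Theorem~\ref{thm}, existence and uniqueness follow from
inspecting the smallest and the largest entry of $p-p^*$. The reason is that
expenditures depend only on price differences. A natural next question is
what happens when Assumption~\ref{energy} fails, so that energy needs may
shape the equilibrium itself. We have not treated that case.

\section{Appendix}

\subsection{Proof of Lemma~\ref{amgm}}

For feasible $d$, the positive numbers $y_i=p_i(\zeta_n+d_i)$ have mean at
most $\mu=B_n/M+\zeta_n\bar p$, and $u_n(d)$ is a strictly increasing
function of their product. By the inequality of arithmetic and geometric
means, the product is at most $\mu^M$. Equality holds exactly when every
$y_i$ equals $\mu$, that is, when $d=d_n^*(p)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{extreme}}

By (\ref{price}), $\sum_iG_ip_i^*=B$. Averaging $(G_i+Z)p_i^*=c$ over $i$
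therefore gives $c=B/M+Z\bar p^*$. Hence, by (\ref{total}),
\begin{align}
p_i\big(D_i(p)-G_i\big)&=B/M+Z\bar p-(G_i+Z)p_i\nonumber\\
&=Z(\bar x-x_i)-G_ix_i.\label{key}
\end{align}
The last expression is zero if $x=0$, positive if $x_i$ is a negative
minimum, and negative if $x_i$ is a positive maximum.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}

(i) Summing (\ref{total}) over $\cI_k$ gives
\[
\pi_k(p)=\frac BK+\frac ZK\sum_jp_j-Z\sum_{i\in\cI_k}p_i.
\]
Since $K\ge2$, this is strictly decreasing in each of the prices of company
$k$.

\emph{Existence.} The prices $p^*$ are admissible because $D(p^*)=G$.
Suppose that one company deviates. If it lowers any price, its largest cut
violates its own capacity, by Lemma~\ref{extreme}(a). So it can only raise
prices, which lowers its revenue.

\emph{Uniqueness.} An equilibrium $p$ respects every capacity, so
$p\ge p^*$ by Lemma~\ref{extreme}(a). If $p\ne p^*$, then
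Lemma~\ref{extreme}(b) gives an offer with $p_i>p_i^*$ and $D_i(p)<G_i$. Let
its owner lower $p_i$ slightly. The price stays in
$[p_i^*,p_i]\subseteq\cL_i$, and $D_i$ stays below $G_i$ by continuity. All
other demands fall by (\ref{total}), because $\bar p$ falls. The deviation
is thus admissible and raises the owner's revenue, a contradiction.

(ii) By Lemma~\ref{amgm}, $d^*(p)$ is the consumers' unique optimal response
to every $p\in\cL$. Now apply (i).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{corners}}

Write $\hat d_n(p)$ for the solution of (\ref{consumer}), whose existence
and uniqueness are shown below, and let $\hat D=\sum_n\hat d_n$. Put
$\cL^+=\{p\in\cL:p\ge p^*\}$ and $s^+=\max\{s,0\}$. Rescaling $u_n$, we may
take $\gamma_n=1$. Step 1 derives the familiar water-filling rule, and
Step 2 is a version of the law of demand (compare \cite[Sec.~4.C]{mwg}).

\emph{Step 1: Responses on $\cL^+$.} Let $w_n(p)$ be the largest $w$ with
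$\zeta_n\sum_i(w-p_i)^+=B_n$. It is nondecreasing in $p$, and adding a
constant to all prices adds the same constant to it. Hence it is continuous.
The hypothesis $d_n^*(p^*)\ge0$ gives
\[
w_n(p^*)=\bar p^*+\frac{B_n}{M\zeta_n}\ge\max_ip_i^*.
\]
For $p\in\cL^+$, set $r_i=\min\{p_i,w_n(p)\}$. Then $p^*\le r\le p$, so
$r\in\cL$. Also $w_n(p)=\bar r+B_n/(M\zeta_n)$, so
$r_id^*_{n,i}(r)=\zeta_n(w_n(p)-r_i)\ge0$. By Assumption~\ref{energy} and
Lemma~\ref{amgm}, $d_n^*(r)$ is the unique optimum at $r$. It vanishes
wherever $r_i<p_i$, so it lies in the smaller feasible set at $p$ and is the
unique optimum there too. Thus
\begin{equation}\label{water}
p_i\,\hat d_{n,i}(p)=\zeta_n\big(w_n(p)-p_i\big)^+,\qquad p\in\cL^+.
\end{equation}
On $\cL^+$, therefore, the revenues add up to $B$, and each $\hat d_{n,i}$
is continuous and is nondecreasing in the prices of the other offers. Since
$\hat D(p^*)=G$, it follows that
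\begin{equation}\label{atfloor}
\hat D_i(p)\ge G_i\quad\text{if }p\in\cL^+\text{ and }p_i=p_i^*.
\end{equation}

\emph{Step 2: Price cuts.} Let $p\in\cL\setminus\cL^+$. We show that
$\hat D_i(p)>G_i$ for some $i$ with $p_i<p_i^*$. Put
$q_i=\max\{p_i,p_i^*\}$ and $\delta=q-p$. Fix $n$, and let $e=\hat d_n(q)$
and $m=\zeta_nw_n(q)$. By (\ref{water}), $q_i(\zeta_n+e_i)\ge m$, with
equality when $e_i>0$.

The bundle $f_i=q_ie_i/p_i$ is feasible at $p$, since it costs $B_n$ and
$f\ge e$. So $d=\hat d_n(p)$ exists and is unique, by compactness and strict
concavity. Concavity of the logarithm and $p\cdot d\le B_n=q\cdot e$ give
\begin{align*}
u_n(d)-u_n(e)&\le\sum_i\frac{d_i-e_i}{\zeta_n+e_i}
 \le\frac{q\cdot(d-e)}{m}\le\frac{\delta\cdot d}{m},\\
u_n(f)-u_n(e)&\ge\sum_i\frac{f_i-e_i}{\zeta_n+f_i}\\
 &=\sum_i\frac{\delta_ie_i}{\zeta_np_i+q_ie_i}\ge\frac{\delta\cdot e}{m}.
\end{align*}
The last inequality is strict if $\delta\cdot e>0$. As $u_n(d)\ge u_n(f)$,
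we obtain $\delta\cdot d\ge\delta\cdot e$, strictly if $\delta\cdot e>0$. By
(\ref{atfloor}), $\delta\cdot\hat D(q)\ge\delta\cdot G>0$. Summing over $n$
therefore yields $\delta\cdot\hat D(p)>\delta\cdot G$, which proves the
claim.

\emph{Step 3: Existence.} By Step 2, an admissible deviation from $p^*$
stays in $\cL^+$. By (\ref{atfloor}), no rival loses revenue. The total is
$B$, so the deviating company does not gain.

\emph{Step 4: Uniqueness.} Let $p\ne p^*$ be an equilibrium. By Step 2,
$p\in\cL^+$. Since $p\cdot G>B=p\cdot\hat D(p)$, some offer $i$ has
$\hat D_i(p)<G_i$. If some company earns nothing, choose $i$ among its
offers. By (\ref{atfloor}) and continuity, lowering $p_i$ leads to a vector
$p'\in\cL^+$ with $\hat D_i(p')=G_i$. No demand for another offer rises, so
this deviation is admissible. If the owner of $i$ earned nothing, it has
gained.

Otherwise every company has sales at $p$. Choose a rival's offer $j$ with
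$\hat D_j(p)>0$, and a consumer $n$ with the largest $w_n(p)$. Since $j$
sells at $p$ and $i$ sells at $p'\le p$, (\ref{water}) gives $p_j<w_n(p)$
and $p_i'<w_n(p)$. The latter inequality, with $p_i'<p_i$, implies
$\zeta_n\sum_l(w_n(p)-p_l')^+>B_n$, so $w_n(p')<w_n(p)$. Consumer $n$ thus
spends strictly less on $j$. The rivals' total revenue falls, and the owner
of $i$ again gains. In both cases $p$ is not an
equilibrium.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{floors}}

As a function of $a\ge0$, the quantity $B/M+Z\bar p^\circ$ is positive,
continuous, and piecewise linear, with slopes at most $\max_iZ/(G_i+Z)<1$.
So $a$ exists and is unique. With $x=p-p^\circ$, identity (\ref{key})
becomes
\[
p_i\big(D_i(p)-G_i\big)=Z(\bar x-x_i)-G_ix_i-s_i,
\]
where $s_i=(G_i+Z)p_i^\circ-a\ge0$. In particular, $D(p^\circ)\le G$. If
$p\in\cL$ and $x_i<0$, then $p_i^\circ>p_i^{\min}$, so $s_i=0$. Hence (a)
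and (b) of Lemma~\ref{extreme} hold for $p\in\cL$, with $p^\circ$ in place
of $p^*$. By (a), any $p\in\cL$ with $D(p)\le G$ satisfies $p\ge p^\circ$.
Such a $p$ exists, so $p^\circ\in\cL$. The proof of Theorem~\ref{thm}(i) now
applies to $p^\circ$.\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{maharjan}
S.~Maharjan, Q.~Zhu, Y.~Zhang, S.~Gjessing, and T.~Ba\c{s}ar, ``Dependable
demand response management in the smart grid: a Stackelberg game approach,''
\emph{IEEE Trans. Smart Grid}, vol.~4, no.~1, pp.~120--132, 2013.

\bibitem{conf}
K.~Alshehri, J.~Liu, X.~Chen, and T.~Ba\c{s}ar, ``A Stackelberg game for
multi-period demand response management in the smart grid,'' in \emph{Proc.
54th IEEE Conference on Decision and Control}, pp.~5889--5894, 2015.
arXiv:1509.03252.

\bibitem{source}
K.~Alshehri, J.~Liu, X.~Chen, and T.~Ba\c{s}ar, ``A game-theoretic framework
for multi-period-multi-company demand response management in the smart
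grid,'' arXiv:1710.00145, version accepted to \emph{IEEE Trans. Control
Systems Technology}.

\bibitem{basar}
T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}.
SIAM, 1999.

\bibitem{abh}
K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the stability of the
competitive equilibrium, II,'' \emph{Econometrica}, vol.~27, no.~1,
pp.~82--109, 1959.

\bibitem{mwg}
A.~Mas-Colell, M.~D. Whinston, and J.~R. Green, \emph{Microeconomic Theory}.
Oxford University Press, 1995.

\bibitem{bgh}
S.~Berry, A.~Gandhi, and P.~Haile, ``Connected substitutes and invertibility
of demand,'' \emph{Econometrica}, vol.~81, no.~5, pp.~2087--2111, 2013.

\bibitem{gsv}
A.~Galichon, L.~Samuelson, and L.~Vernet, ``Unified gross substitutes and
inverse isotonicity for equilibrium problems,'' \emph{Theoretical
Economics}, vol.~20, no.~3, pp.~941--971, 2025.

\bibitem{cgss}
B.~R. Chaudhury, J.~Garg, E.~Sharma, and J.~Song, ``Equilibrium pricing in
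oligopolistic data markets,'' arXiv:2608.14018, 2026.

\end{thebibliography}

\end{document}
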